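# A CODING THEOREM FOR REVEAL ORDERS IN MASKED DIFFUSION LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion language model can be trained on reveal orders that a teacher chooses after seeing the completed sequence. At unlimited capacity, all such teachers lead to the same sequence distribution. We study what they can do for a model of polynomial size, and show that the reveal order can stand in for an arbitrary latent variable. Every efficient model with $m=o(L)$ latent bits and an autoregressive decoder compiles into an efficient masked generator on the same $L$ positions, at an extra loss of $O(m/\log(L/m)+\log L)$ bits. The generator uses no scratch tokens, remasking, or memory between steps. We then find the exact price of black-box compilation of samplers. For binary sequences of information rate $R$, the optimal worst-case loss per token is

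$$\min\left\{1,\;R+H_2^{-1}(R)+\left[R-\log_2\tfrac32\right]_+\right\},$$

where $H_2$ is binary entropy. The lower bound allows the model's weights to depend arbitrarily on the sampler. Finally, if one-way functions exist, there are data on which an efficient teacher with access to the completed sequence achieves loss $O(L^\varepsilon)$, while autoregressive, blockwise, and any-order training all incur $(1-o(1))L$.

## 1 INTRODUCTION

The difficulty of predicting a token depends on which other tokens are visible. Autoregressive models use one fixed order, and standard masked diffusion language models (MDLMs) average their loss over all orders (Hoogeboom et al., 2022; Ou et al., 2025). MAPLE (Anonymous, 2027) lets a teacher inspect each completed training sequence and prescribe its reveal order through a dependency graph. The student never receives the graph. Its authors prove that, for every teacher, a student able to represent the induced transitions recovers the data distribution at the optimum. That guarantee does not distinguish one teacher from another. The proposed benefit concerns finite models and is supported experimentally.

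This leaves a basic question: *how well can an efficient student model the data when the teacher is chosen as well as possible?* General latent-variable models are the natural benchmark, since they can draw a plan and keep it while writing. A masked generator has no obvious place to keep a plan. Its only memory is the partial output, and each symbol it writes must belong to the final answer. Existing simulation theorems avoid this obstacle by adding positions that are later discarded (Jiang et al., 2025; Yang et al., 2025).

We store the plan in the locations of the masks. The student first commits a few tokens whose positions spell out a latent variable. It fills almost everything else in an order that keeps this record readable, and erases the record in its last steps. Each marked position carries about $\log(L/m)$ bits of an $m$-bit latent variable and costs only a constant number of extra bits. Hence every efficient compressor with code length $\log L\ll m\ll L$ gives an efficient teacher and student with loss $(1+o(1))m$ (Theorem 1).

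The overhead cannot be removed. Some tokens must be committed before the record exists, and others remain masked after it is gone. We compute both costs and show that no black-box construction does better (Theorem 2). We also show that the teacher's access to the completed sequence is essential (Theorem 3). Two adaptations give a version for the standard random-order sampler and a total-variation guarantee for decoders with a probability floor.

## 2 A FINITE-MODEL FORMULATION OF REVEAL-ORDER TRAINING

Fix a vocabulary $\mathcal V=\{0,\dots,q-1\}$ with $q\ge2$, and let the length $L$ be sufficiently large. Implicit constants may depend on $q$. Logarithms are in base two, and $[u]_+=\max(u,0)$. A state $z$ is a sequence of tokens and masks. Its *level* is its number of revealed tokens, and $z\sqsubseteq x$ means that these tokens agree with $x\in\mathcal V^L$.

### 2.1 PRELIMINARY: STUDENTS, TEACHERS, AND THE NEGATIVE ELBO

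A *student* $T$ consists of a position selector $\kappa(i\mid z)$ and token distributions $\pi_i(y\mid z)$. Starting with all positions masked, it repeatedly selects a masked position and samples its token. For an order $\gamma=(i_0,\dots,i_{L-1})$, let $O_j=\{i_0,\dots,i_{j-1}\}$, and let $z_j$ reveal $x$ on $O_j$. Then

$$p_T(x,\gamma)=\prod_{j=0}^{L-1}\kappa(i_j\mid z_j)\,\pi_{i_j}(x_{i_j}\mid z_j),\qquad p_T(x)=\sum_\gamma p_T(x,\gamma).$$

A *teacher* specifies distributions $h(i\mid O,x)$ over masked positions and induces the order distribution $Q_h(\gamma\mid x)=\prod_j h(i_j\mid O_j,x)$. The training loss is the negative ELBO

$$\mathcal L_h(x;T)=\mathbb E_{\gamma\sim Q_h}\log\frac{Q_h(\gamma\mid x)}{p_T(x,\gamma)}\;\ge\;-\log p_T(x).\tag{1}$$

Expanding the products gives

$$\mathcal L_h(x;T)=\mathbb E_{\gamma\sim Q_h}\sum_j\Big[\mathrm{KL}\big(h(\cdot\mid O_j,x)\,\|\,\kappa(\cdot\mid z_j)\big)-\log\pi_{i_j}(x_{i_j}\mid z_j)\Big].\tag{2}$$

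This is MAPLE's exact objective (Anonymous, 2027, Proposition 1); see also Wang et al. (2025).

### 2.2 EFFICIENT MODELS

An object is *efficient* if circuits of size polynomial in $L$ compute it. Probabilities are output as rational numbers. A *sampler* is a map $D$ from polynomially many fair bits to $\mathcal V^L$. A student *guesses* a token when it predicts that token uniformly, at a cost of $\log q$.

**Definition 1 (Teacher and student variants).**

*(i) Chain teacher.* It assigns a single order $\gamma(x)$ to each $x$. This is MAPLE's uniform-ready teacher for a dependency graph that is a directed path. Its loss is $-\log p_T(x,\gamma(x))$.

*(ii) Visible-state teacher.* Its distribution $h(\cdot\mid O,x)$ depends only on $O$ and the tokens revealed there.

*(iii) $(t,S)$-student.* Let $t,S\ge1$. A fixed deterministic algorithm computes $\kappa$ and $\pi$ from the state, $S$ bits of weights, and at most $t$ calls to a sampler $D$ on inputs of its choice. The weights may be any function of $D$. Other computation is unrestricted.

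## 3 THEORY: THE POWER AND PRICE OF SEQUENCE-SPECIFIC ORDERS

### 3.1 ABSORBING A LATENT VARIABLE

A *decoder* assigns to each binary string $s$ a distribution $P(x\mid s)=\prod_iP(x_i\mid x_{<i},s)$. It is efficient when these next-token distributions are. Describing $x$ through $s$ costs $|s|-\log P(x\mid s)$ bits.

**Theorem 1 (Universality of reveal orders).** *For every efficient decoder $P$ there is an efficient student $T$, using at most one evaluation of $P$ per step, with the following property. For every rule $x\mapsto s(x)$ with $1\le|s(x)|\le L/(8q)$, some chain teacher satisfies, for all $x$ and with $m=|s(x)|$,*

$$\mathcal L_h(x;T)\le m-\log P(x\mid s(x))+\frac{2m\log q}{\lfloor\log(L/(4qm))\rfloor}+O(\log L).\tag{3}$$

*The teacher is efficient whenever the rule is.*

The construction reveals a *marker* early and leaves its left neighbor masked until late. For example, a block with a marker in position four passes through

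$$(\mathtt M,\mathtt M,\mathtt M,x_4,\mathtt M)\to(x_1,\mathtt M,\mathtt M,x_4,\mathtt M)\to(x_1,x_2,\mathtt M,x_4,\mathtt M)\to(x_1,x_2,\mathtt M,x_4,x_5).$$

The number four can be read from each state. Appendix A gives the proof.

The latent variable need not be short. What matters is how much the output reveals about it.

**Corollary 1 (General latent-variable models).** *Let $p(x)=\mathbb E_\omega P(x\mid\omega)$, where $P$ is efficient and $\omega$ consists of polynomially many fair bits. Let $d(x)$ be the KL divergence of the posterior of $\omega$ given $x$ from its prior. Some efficient student and some chain teacher satisfy, on the support of $p$,*

$$\mathcal L_h(x;T)\le-\log p(x)+O\!\left(\frac{d(x)}{\log(2+L/d(x))}+\log L\right).$$

*The fraction is zero when $d(x)=0$.*

This covers all efficient samplers, as well as language models that answer after a hidden chain of thought. The teacher in the corollary need not be efficient. Appendix B gives the proof and a converse: every efficient student yields efficiently decodable descriptions of length $-\log p_T(x)+O(\log L)$. Thus, in the range $\log L\ll m\ll L$, efficient masked generators and efficient decompressors achieve the same code lengths up to a factor $1+o(1)$.

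### 3.2 THE EXACT PRICE

For $m>0$, let $\mathcal R_L(m)=\{r:\binom Lr\ge2^m\}$. If this set is nonempty, let $k_L(m)$ be its least element and define

$$\Psi_L(m)=\underbrace{m}_{\text{description}}+\underbrace{k_L(m)\log q}_{\text{writing}}+\underbrace{\min_{r\in\mathcal R_L(m)}\left[m+r\log q-\log\tbinom Lr\right]_+}_{\text{erasing}}.\tag{4}$$

Otherwise set $\Psi_L(m)=\infty$. Let $\Phi_L(m)=\min\{L\log q,\Psi_L(m)\}$. Both functions are nondecreasing.

The writing term pays for tokens guessed before the mask pattern has room for $m$ bits. The erasing term pays for the $r$ tokens still masked when the description is abandoned. The pattern then has $\log\binom Lr-m$ spare bits, which can carry hints about those tokens.

For $0<R<1$, let $\rho=H_2^{-1}(R)\in(0,\frac12)$. Stirling's formula shows that $\Phi_L(RL+o(L))/L$ converges to

$$\varphi_q(R)=\min\Big\{\log q,\;R+\rho\log q+\min_{\rho\le\mu\le1-\rho}\big[R+\mu\log q-H_2(\mu)\big]_+\Big\}.$$

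**Theorem 2 (Coding theorem for reveal orders).**

*(i) For every sampler with output law $p$ and every integer $m\ge1$, some $(1,\mathrm{poly}(L))$-student and chain teacher satisfy*

$$\mathcal L_h(x;T)\le\Phi_L\big(m+O(\log L)\big)+O(\log L)\qquad\text{whenever }p(x)\ge2^{-m}.$$

*(ii) For every efficient sampler and fixed $R\in(0,1)$, some efficient student and some chain teacher achieve loss at most $(\varphi_q(R)+o(1))L$ whenever $p(x)\ge2^{-RL}$.*

*(iii) Let $D:\{0,1\}^m\to\mathcal V^L$ be a uniformly random function, and suppose $m_0:=m-\log(tS)-6\log L>0$. Every $(t,S)$-student satisfies*

$$-\log p_T(D(s))\ge\Phi_L(m_0)-\log(2Lq)$$

*with probability at least $1-7/L$ over $D$ and a uniform $s$.*

Part (iii) bounds the true likelihood, so it applies to every teacher and every training algorithm. It matches (i) up to the logarithmic terms when $t$ and $S$ are polynomial, and matches (ii) whenever $tS=2^{o(L)}$. Appendix C gives the proof.

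For $q=2$, the minimum of $\mu-H_2(\mu)$ is $-\log\frac32$, attained at $\mu=\frac13$. This point is feasible unless $\rho>\frac13$, in which case $R+\rho>1$. The formula in the abstract follows, and takes these values:

| Information rate $R$ | 0.10 | 0.25 | 0.50 | 0.60 | 0.70 |
|---|---|---|---|---|---|
| Optimal loss $\varphi_2(R)$ | 0.113 | 0.292 | 0.610 | 0.761 | 1 |

For $\log^2L\ll m\ll L$, the choice $r=\lfloor L/(q+1)\rfloor$ makes erasing free, and

$$\Phi_L(m)=m+(1+o(1))\frac{m\log q}{\log(L/m)}.$$

The explicit overhead in Equation 3 is therefore within a factor $2+o(1)$ of optimal. Since the data in (iii) have entropy at most $m$, the overhead is also a lower bound on KL error. Relative to such a sampler, no teacher makes MAPLE's realizability assumption hold at polynomial size.

### 3.3 SEPARATION FROM THE CLASSICAL ENDPOINTS

The autoregressive, any-order, and blockwise objectives all use efficient visible-state teachers (Anonymous, 2027, Proposition 2). So does any rule that chooses each position from an efficient model's current confidences.

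**Theorem 3 (Necessity of the completed sequence).** *Let $q=2$ and $0<\varepsilon<1$. If one-way functions secure against polynomial-size circuits exist, there is an efficiently samplable distribution $p$ such that:*

*(i) an efficient chain teacher and an efficient student have loss $O(L^\varepsilon)$ on every sequence in its support;*

*(ii) every efficient visible-state teacher and efficient student have expected loss at least $(1-o(1))L$.*

Guessing every token costs $L$, so the gap is asymptotically maximal. If the selector $\kappa$ is deterministic, taking $h=\kappa$ makes Equation 1 an equality (cf. Turok et al., 2026). Part (ii) then bounds the true likelihood, however the student was trained. In particular, always revealing the single most confident position forfeits the advantage. Appendix D gives the proof.

## 4 ADAPTATIONS

### 4.1 KEEPING THE STANDARD RANDOM-ORDER SAMPLER

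Theorem 1 uses a position selector tailored to the construction. For deterministic decoders, a logarithmic factor suffices to remove it.

**Proposition 1 (Uniform position selection).** *Let $D:\{0,1\}^m\to\mathcal V^L$ be efficient, with $1\le m\le L/2$. Some efficient student with uniform $\kappa$ and some teacher have loss at most $m\log(L/m)+O(m)$ on the range of $D$. The teacher is efficient if preimages under $D$ can be found efficiently.*

On the data of Theorem 3, changing only the teacher thus lowers the attainable loss from $(1-o(1))L$ to $O(L^\varepsilon\log L)$. Appendix E gives the proof.

### 4.2 FROM LIKELIHOOD TO SAMPLING

A small likelihood overhead does not imply a small total-variation error, and Theorem 2(iii) rules out a black-box guarantee of that kind. A probability floor restores it.

**Proposition 2 (Decoders with a floor).** *Let $p(x)=\mathbb E_sP(x\mid s)$, with $P$ efficient and $s$ uniform on $\{0,1\}^m$. Suppose $P(0\mid x_{<i},s)\ge\eta$ in every context, for a fixed rational $\eta\in(0,1)$. Some efficient student satisfies*

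$$\mathrm{TV}(p,p_T)\le m\exp\big(-\eta^2\lfloor L/(4m)\rfloor\big).$$

The student can therefore carry $\Omega(\eta^2L/\log L)$ latent bits with vanishing sampling error. Appendix F gives the proof.

## 5 RELATED WORK

**Latent reveal orders.** Wang et al. (2025) and Fox et al. (2026) learn orders variationally, and Bartosh et al. (2026) learn data-dependent masking. MAPLE fixes the order distribution through a graph and proves consistency under realizability. We use the same kind of objective and characterize what it can attain under a computational budget.

**Expressivity and hardness.** Jiang et al. (2025) simulate sampling circuits using chain-of-thought positions, and read the current circuit layer from the mask pattern. Yang et al. (2025) simulate any-order generation from left to right using a longer context and post-processing. Our setting forbids extra positions, so Theorem 3 is consistent with that simulation. Kim et al. (2025) exhibit hard masking subproblems for data that have a good fixed order, and Lin et al. (2021) separate autoregressive from latent-variable models. Pseudorandomness is a classical obstruction to prediction (Yao, 1982; Finzi et al., 2026). Theorem 3 builds on that obstruction, with data that remain efficiently compressible while defeating every efficient visible-state order.

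**Coding and cryptography.** A mask pattern is a write-once memory (Rivest & Shamir, 1982), with the added constraint that every write commits an output token. Our erasing step follows the binning idea of Gelfand & Pinsker (1980). Lemma 1 is a standard hashing form of the time-bounded coding theorem (Antunes & Fortnow, 2009; Lu et al., 2022). The lower bound uses random oracles with auxiliary input (Unruh, 2007) and hides a random subset of inputs, as in De et al. (2010). The seed in Theorem 3 is protected by a form of exposure resilience (Canetti et al., 2000).

## 6 CONCLUSION

A teacher that only chooses reveal orders can give a masked generator nearly the likelihood of any efficient latent-variable model with sublinear latent information. For general samplers, the optimal black-box price is given by Equation 4. These results concern representation by circuits, a fixed vocabulary, and the sequential generator underlying MAPLE's exact objective. They do not show that gradient descent finds these students, or that attention and ablation scores find these teachers. It also remains open whether Theorem 2(iii) holds for an explicit efficient sampler under a standard assumption.

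## A PROOF OF THEOREM 1

In all constructions, the student acts uniformly at states where no rule is specified.

**Headers.** An $\ell$-bit *header* occupies $\ell$ pairs of positions. It is written by revealing one position of each pair, from left to right, with the choice encoding a bit. It stays readable until the remaining positions are revealed, again from left to right. If the student chooses each bit uniformly and guesses all these tokens, the total cost is $\ell(1+2\log q)$.

**Layout.** Reserve the last $2\ell$ positions for a header, where $\ell=\lceil\log L\rceil+\lceil\log q\rceil$. Given $x$ and $s=s(x)$ of length $m$, put

$$b=\lfloor\log(L/(4qm))\rfloor\ge1,\qquad k=\lceil m/b\rceil,\qquad w=q2^b+1.$$

Then $w\le L/(4m)+1\le L/(2m)$, so $kw\le L/2$. Divide the first $kw$ positions into $k$ blocks of length $w$. Pad $s$ and split it into $b$-bit pieces $s_1,\dots,s_k$. Identify the offsets $\{2,\dots,w\}$ with $\{0,1\}^b\times\mathcal V$.

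Set $y_0=0$. For $j=1,\dots,k$, let the marker $a_j$ be the position of block $j$ whose offset encodes $(s_j,y_{j-1})$. Call $a_j-1$ its *hole*, and set $y_j=x_{a_j-1}$. The header stores $(m,y_k)$.

**Teacher.** The order has five phases, each running from left to right:

1. Write the header.
2. Reveal the markers.
3. Reveal all remaining positions except the holes and header positions.
4. Reveal the holes.
5. Complete the header.

This order is efficiently computable from $(s,x)$.

**Student.** Levels below $\ell$ belong to phase 1, and levels at least $L-\ell$ belong to phase 5. At all other levels the header gives $m$, hence the layout and the current phase.

In phase 2 the student chooses a uniform offset in $\{2,\dots,w\}$ for the next block and guesses its token. This costs $b+2\log q$ per marker.

From the end of phase 2 until hole $j$ is filled, $a_j$ is the only revealed position in block $j$ with a masked left neighbor in that block. Throughout phase 3, the student can therefore read $s$ and all of $y_1,\dots,y_k$. It selects the leftmost masked position $i$ that is not a hole. It knows all of $x_{<i}$ and predicts with $P(\cdot\mid x_{<i},s)$. The resulting costs are a subset of the nonnegative terms in $-\log P(x\mid s)$.

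In phase 4, the value of hole $j$ is stored in marker $j+1$, which is still readable, or in the header if $j=k$. This phase costs nothing.

The total is at most $-\log P(x\mid s)+kb+2k\log q+O(\log L)$. Since $k\le m/b+1$ and $b\le\log L$, Equation 3 follows. □

## B PROOF OF COROLLARY 1

Put $\ell_0=\lceil\log(L\log q+1)\rceil$.

**Lemma 1 (Hitting dense sets).** *Let $n,N\le\mathrm{poly}(L)$, and let $\Omega_x\subseteq\{0,1\}^N$ for $x\in\mathcal V^L$. Some efficient map $g_n:\{0,1\}^{n+\ell_0}\to\{0,1\}^N$ has range meeting every $\Omega_x$ of density at least $2^{-n}$.*

*Proof.* A random affine map $\mathbb F_2^n\to\mathbb F_2^N$ has uniform, pairwise independent values. The number $Y$ of inputs sent into such an $\Omega_x$ has mean $\mu\ge1$ and second moment at most $\mu+\mu^2$. Hence $\Pr(Y>0)\ge\frac12$. Take $2^{\ell_0}>L\log q$ independent maps. By a union bound, some choice of these maps hits all the required sets. The extra input bits select a map. □

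Fix $x$ in the support, write $d=d(x)$, and let $\iota(\omega)=\log(P(x\mid\omega)/p(x))$. The posterior has density $2^\iota$, and the posterior mean of $\iota$ is $d$. Since $u\log(1/u)\le1$ on $[0,1]$, the posterior mean of $[\iota]_+$ is at most $d+1$.

The events $\iota>2d+2$ and $\iota<-2$ thus have posterior probabilities at most $\frac12$ and $\frac14$. So for some integer $j\in[-2,2d+2]$, the set $\Omega_x=\{j\le\iota<j+1\}$ has posterior probability at least $1/(8d+20)$. Its density is at least $2^{-n}$, where $n=j+1+\lceil\log(8d+20)\rceil$.

Apply Lemma 1 for each $n\le L$. Define $P'(\cdot\mid s)=P(\cdot\mid g_{|s|-\ell_0}(s))$ when $|s|>\ell_0$, and let $P'$ be uniform otherwise. If $d\le L/(32q)$, there is a string $s$ with

$$|s|\le2d+O(\log L)\le L/(8q),\qquad |s|-\log P'(x\mid s)\le-\log p(x)+O(\log L).$$

Theorem 1 applied to $P'$ gives the bound. If $d>L/(32q)$, use a one-bit string. The loss is then at most $L\log q+O(\log L)$, which suffices because $d/\log(2+L/d)=\Omega(L)$. □

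**Converse.** An efficient student can be simulated with polynomially many fair bits so that each output retains at least half its probability. Apply Lemma 1 to the preimages under this sampler. Every $x$ with $p_T(x)>0$ receives an efficiently decodable description of length $-\log p_T(x)+O(\log L)$.

## C PROOF OF THEOREM 2

### C.1 ORDER CODES

An *$(n,m)$-order code of cost $c$* consists of levels $a\le a'$, a student $T^\circ$ on $n$ positions, and an order $\gamma(s,x)$ for every $s\in\{0,1\}^m$ and $x\in\mathcal V^n$. It must satisfy two conditions along each such order.

- One fixed function recovers $s$ from $O_j$ for every $a\le j\le a'$.
- The first $a$ steps (the *opening*) and the last $n-a'$ steps (the *closing*) cost at most $c$ in total under $T^\circ$.

**Lemma 2 (Existence of order codes).** *There is $\ell=O(\log n)$ such that, for every integer $m\ge1$ with $\Psi_n(m+2\ell)<\infty$, an $(n,m)$-order code of cost $\Psi_n(m+2\ell)+O(\log n)$ exists.*

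*Proof.* Take the least $\ell$ with $2^\ell>(n+1)^2n\ln(2q)$. Reserve an $\ell$-bit header, leaving a body of $N=n-2\ell$ positions. By Vandermonde's identity, each $r$ has some $r'\le r$ with $\binom N{r'}\ge4^{-\ell}\binom nr$. Apply this to $k_n(m+2\ell)$ and to the minimizer in Equation 4 to obtain

$$\Psi_N(m)\le\Psi_n(m+2\ell).$$

Let $k=k_N(m)$, and let $r$ attain the minimum in $\Psi_N(m)$. Then $1\le k\le r\le N-k$ and $2^m\le\binom Nk\le N2^m$. Let $g$ be the least nonnegative integer with

$$\binom Nr\ge\binom Nk q^{r-g}.\tag{5}$$

We have $g\le r$ and $g\log q\le[m+r\log q-\log\binom Nr]_++\log(Nq)$. Assign distinct $k$-subsets $A_s$ of the body to the messages $s$.

**Random tables.** Make the following choices uniformly and independently for subsets $O$ of the body. If $k<|O|\le N-r$, choose $\mathrm{down}(O)\in O$. If $N-r\le|O|<N$, choose $\mathrm{up}(O)\notin O$ and $\mathrm{tok}(O)\in\mathcal V$.

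Fix $(s,x)$. Call a chain $A_s=B_k\subset B_{k+1}\subset\dots\subset B_N$, with $|B_j|=j$, *valid* if

- $B_{j-1}=B_j\setminus\{\mathrm{down}(B_j)\}$ for $k<j\le N-r$;
- $B_{j+1}=B_j\cup\{\mathrm{up}(B_j)\}$ for $N-r\le j<N$;
- $\mathrm{tok}(B_j)=x_{\mathrm{up}(B_j)}$ for $N-r\le j<N-g$.

All chains are valid with the same probability $\xi>0$. Let $Y$ count the valid chains.

**Second moment.** Two valid chains that meet at a level at most $N-r$ agree below it. If they meet at a level at least $N-r$, they agree above it. Hence they agree exactly on levels $[k,j]\cup[N-v,N]$, for some $k\le j\le N-r$ and $0\le v\le r$. Identical chains correspond to $(j,v)=(N-r,r)$.

The fraction of ordered pairs of chains with a given $(j,v)$ is at most $(N-j-v)!/(N-k)!$. The conditions that such a pair does not share involve distinct table entries. Counting the shared conditions once, both chains are valid with probability

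$$\xi^2\,\frac{j!}{k!}\,v!\,q^{[v-g]_+}.$$

The contribution of $(j,v)$ to $\mathbb EY^2/(\mathbb EY)^2$ is therefore at most

$$\frac{\binom Nk\,q^{[v-g]_+}}{\binom Nj\binom{N-j}v}.\tag{6}$$

For $v\le g$, this is at most one because $k\le j\le N-k$. For $v=r$, it is at most one by Equation 5 and the identity $\binom Nj\binom{N-j}r=\binom Nr\binom{N-r}j$. Its logarithm is convex in $v$ on $[g,r]$, so it is at most one throughout. Consequently,

$$\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge(n+1)^{-2}.$$

There are at most $(2q)^n$ pairs $(s,x)$. By the choice of $\ell$ and a union bound, some list of $2^\ell$ tables supplies a valid chain for every pair.

**The code.** The order writes the index of a suitable table in the header, reveals $A_s$ from left to right, follows the valid chain, and completes the header. Set $a=\ell+k$ and $a'=\ell+N-r$. Between these levels, reading the header and iterating $\mathrm{down}$ recovers $A_s$, hence $s$.

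After the header, $T^\circ$ generates a uniform $k$-subset from left to right and guesses its tokens. This needs no memory, since the revealed set determines the earlier choices. In the closing it follows $\mathrm{up}$ and $\mathrm{tok}$, except that it guesses the last $g$ body tokens. The cost is

$$\ell(1+2\log q)+\log\tbinom Nk+(k+g)\log q\le\Psi_N(m)+O(\log n).\qquad\square$$

### C.2 UPPER BOUNDS

Guessing every token achieves $L\log q$, so it suffices to achieve the $\Psi$ term when it is finite. Apply Lemma 1 with $\Omega_x=D^{-1}(x)$. The map $D'=D\circ g_m$ has $m+\ell_0$ input bits, and its range contains every $x$ with $p(x)\ge2^{-m}$.

**Part (i).** Take an $(L,m+\ell_0)$-order code. The teacher chooses $s$ with $D'(s)=x$ and uses $\gamma(s,x)$. The student uses $T^\circ$ in the opening and closing. At every other step it recovers $s$, computes $x=D'(s)$, and takes the next step of $\gamma(s,x)$ with probability one. The loss is at most the cost of the code. The code does not depend on $D$, so the weights need only describe $m$ and $g_m$.

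**Part (ii).** Take $m=\lceil RL\rceil$ and $n=\lfloor\log L\rfloor$. Form $\lfloor L/n\rfloor$ blocks of length $n$. Pad the input of $D'$ and split it into equal pieces of $Rn+O(1)$ bits, one per block. Use an order code in each block.

Perform all openings, then all middle steps, then all closings, each block by block. Finally, guess the fewer than $n$ leftover tokens. The level determines the active block and phase. During every middle step, all blocks have levels in $[a,a']$. The whole input of $D'$ is then readable, so these steps cost nothing.

The block code has a lookup table of size $2^{O(n)}=\mathrm{poly}(L)$, so the student is efficient. Its loss is at most

$$\frac Ln\Big(\Psi_n\big(Rn+O(\log n)\big)+O(\log n)\Big)+n\log q.$$

The smaller of this and $L\log q$ is $(\varphi_q(R)+o(1))L$. □

### C.3 LOWER BOUND

**Hiding a set of inputs.** Let $u=SL^2$, which is less than $2^m$. Draw a uniform $u$-subset $U\subseteq\{0,1\}^m$ independently of $D$, and draw $s$ uniformly from $U$. Then $s$ is uniform and independent of $D$. Put $X=D(s)$.

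Let $F$ consist of $U$, the values of $D$ outside $U$, and the weights. Subadditivity of entropy gives

$$H(X\mid F)\ge H(X\mid F,s)\ge\frac{H(D|_U\mid F)}u\ge L\log q-\frac Su.$$

By Pinsker's inequality, $(F,X)$ is within total variation $1/L$ of $(F,\widetilde X)$, where $\widetilde X$ is uniform and independent of $F$.

**States that query the hidden set.** Let $K$ be the set of nonterminal states at which the student queries a point of $U$, and let $K_j$ be its level-$j$ part. Both $K$ and all transitions outside $K$ are determined by $F$, because the computation can be simulated until its first query in $U$. The probability $\alpha(z)$ that a run first enters $K$ at $z$ is therefore also determined by $F$.

For fixed $D$, each state belongs to $K$ with probability at most $tu2^{-m}$ over $U$. Put $\delta=L^2tu2^{-m}=2^{-m_0}/L^2$. A run has $L$ nonterminal states. Markov's inequality and a union bound show that, with probability at least $1-2/L$,

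$$|K_j|\le\delta\binom Ljq^j\quad(0\le j<L),\qquad\sum_{z\in K}\alpha(z)\le\delta.\tag{7}$$

**First and last visits.** Let $p_0(x)$ be the probability of generating $x$ without visiting $K$. Let $\beta(z',x)$ be the probability of doing so when started at $z'$. Define

$$A(x)=\sum_{z\in K,\;z\sqsubseteq x}\alpha(z),\qquad B(x)=\max_{z'}\beta(z',x).$$

Here $z'$ ranges over one-token extensions of states in $K$, and an empty maximum is zero. All these functions are determined by $F$.

A run that visits $K$ at a state consistent with $x$ must also have first entered $K$ at such a state. Thus the probability of outputting $x$ with the last visit at a given level is at most $A(x)B(x)$. Summing over levels gives

$$p_T(x)\le p_0(x)+L\,A(x)B(x).\tag{8}$$

**Bounds for an independent string.** Fix $F$ satisfying Equation 7, and write $\mathcal R=\mathcal R_L(m_0)$. Each of the following four steps discards an event of probability at most $1/L$ over $\widetilde X$.

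1. Since $\sum_xp_0(x)\le1$, we may assume $p_0(\widetilde X)\le Lq^{-L}$.

2. For $j\notin\mathcal R$, some state of $K_j$ is consistent with $\widetilde X$ with probability at most $\delta\binom Lj<L^{-2}$. We may assume this happens at no such level. If $\mathcal R$ is empty, then $A(\widetilde X)=0$ and the next two steps are unnecessary.

3. Put $k=\min\mathcal R$. States of level at least $k$ contribute at most $\delta q^{-k}$ to $\mathbb EA(\widetilde X)$. Together with step 2, we may assume $A(\widetilde X)\le2^{-m_0}q^{-k}/L$.

4. Put $c=\min_{r\in\mathcal R}\big(m_0+r\log q-\log\binom Lr\big)$. Each state has at most $Lq$ extensions $z'$. For each extension, at most $2^c/(Lq)$ strings satisfy $\beta(z',x)\ge Lq2^{-c}$. For $j\in\mathcal R$ we also have $r=L-j\in\mathcal R$, so the fraction of strings arising this way from $K_j$ is at most
$$|K_j|\,2^cq^{-L}\le\delta\tbinom Lrq^{-r}2^c\le\delta2^{m_0}=L^{-2}.$$
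Together with step 2, we may assume $B(\widetilde X)\le\min\{1,Lq2^{-c}\}\le Lq2^{-[c]_+}$.

Outside these events, the right side of Equation 8 is at most

$$Lq^{-L}+Lq\,2^{-\Psi_L(m_0)}\le2Lq\,2^{-\Phi_L(m_0)}.$$

That right side depends only on $F$ and the string. Replacing $\widetilde X$ by $X$ therefore adds at most $1/L$ to the failure probability. The total is at most $(2+4+1)/L$. □

## D PROOF OF THEOREM 3

Put $\lambda=\lceil L^{\varepsilon/2}\rceil$ and $f=\lceil L/\lambda\rceil=o(L)$. By Håstad et al. (1999), the assumption gives an efficient map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^L$ whose output no polynomial-size circuit distinguishes from uniform with nonnegligible advantage.

**Hiding the seed.** Let $J\in[L^2,2L^2]$ be a power of two. Independently for each $j\le J$, form a set $W_j$ by including each position with probability $4\lambda^2/L$. Let $M_j\in\mathbb F_2^{\lambda\times L}$ have uniform columns on $W_j$ and zero columns elsewhere.

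Call $j$ *deficient* for a set $C$ of $f$ positions if the columns of $M_j$ in $C$ have rank below $\lambda$. A union bound over nonzero row combinations bounds the probability of this event by

$$2^\lambda(1-2\lambda^2/L)^f\le2^\lambda e^{-2\lambda}\le2^{-\lambda}.$$

The probability that some $C$ has at least $L$ deficient indices is at most $2^L\binom JL2^{-\lambda L}=o(1)$. By a Chernoff bound, all $|W_j|\le8\lambda^2$ with probability $1-o(1)$. Fix a choice for which every $C$ has fewer than $L$ deficient indices and every $W_j$ obeys this size bound.

To sample $X$, choose $j$ uniformly and choose uniform bits $y$ on $W_j$, extended by zeros. Output $y$ on $W_j$ and the corresponding bits of $\Gamma(M_jy)$ elsewhere.

**Part (i).** The pair $(j,y)$ has $O(L^\varepsilon)$ bits. Given $x$, an encoder tries each $j$, reads $y$ from $x$, and checks whether the pair generates $x$. Apply Theorem 1 to this encoder and deterministic decoder.

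**Part (ii).** Let $\tau$ record the positions and tokens in the teacher's first $L-f$ steps. Let $\Lambda(\tau)$ be the student's token loss on these steps. Consider the efficiently testable event

$$E=\{j\text{ is not deficient for the unread set}\}\cap\{\Lambda(\tau)\ge L-f-\log L\}.$$

We compare three experiments.

First, let the string be uniform and independent of $j$. The first condition fails with probability at most $1/L$. Each newly read token is a fair bit, so $\mathbb E\,2^{L-f-\Lambda}=1$. The second condition therefore also fails with probability at most $1/L$.

Second, let the string be $y$ on $W_j$ and $\Gamma(\sigma)$ elsewhere, for an independent uniform seed $\sigma$. The teacher and student are efficient, so pseudorandomness gives $\Pr(E)=1-o(1)$.

Third, let the string be the true $X$. Fix $(j,\tau)\in E$. Because the teacher uses only visible states, the probability of $\tau$ is a factor depending only on $\tau$, multiplied by the probability that the string agrees with $\tau$. The unread columns of $M_j$ have full rank. Hence $M_jy$ is uniform and independent of the bits of $y$ at the positions listed in $\tau$. The pair $(j,\tau)$ has the same probability as in the second experiment.

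It follows that $\Pr(E)=1-o(1)$ under $p$. All terms of Equation 2 are nonnegative, so the expected loss is at least $\mathbb E\Lambda\ge(1-o(1))L$. □

## E PROOF OF PROPOSITION 1

Put $w=\lfloor L/(2m)\rfloor$. Form $m$ blocks, each with halves of size $w$ numbered 0 and 1. Fewer than $2m$ positions are left over. For $x$ in the range of $D$, fix a preimage $s$. Call an order *good* if:

- the first $m$ block positions lie in distinct blocks, and so do the last $m$;
- whenever block $j$ is partly revealed, its half numbered $s_j$ has strictly more revealed positions than the other half.

For a uniform order, the first condition has probability at least $(m!/m^m)^2\ge e^{-2m}$. The relative orders inside the blocks are independent of one another and of this condition. In each block, the Catalan count gives the second condition probability

$$\frac1w\binom{2w-2}{w-1}\Big/\binom{2w}w=\frac1{4w-2}.$$

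Let the teacher be uniform over good orders. Goodness constrains each revealed set separately, so the conditioned process is Markov in $O$ and defines a teacher. Its transition probabilities are proportional to the probabilities that a uniform completion is good. These factor into an elementary count for the first condition and $m$ ballot probabilities, computable by dynamic programming.

At a block position, if every block is partly revealed, the student reads $s$ from the leading halves and predicts the corresponding token of $D(s)$. In all other cases it guesses. It guesses at most $4m$ tokens along a good order. Since $\kappa$ is uniform, Equation 1 gives

$$\mathcal L_h(x;T)\le-\log\Pr(\text{good})+4m\log q\le m\log(2L/m)+2m\log e+4m\log q.\qquad\square$$

## F PROOF OF PROPOSITION 2

Put $w=\lfloor L/(4m)\rfloor$. The claim is trivial if $w=0$. Otherwise divide the first $4mw$ positions into $2m$ cells, each consisting of $w$ disjoint adjacent pairs. Bit $s_j$ selects cell $2j-1$ or cell $2j$.

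Each pair equals $00$ with conditional probability at least $\eta^2$. We can therefore sample $P(\cdot\mid s)$ as follows. Independently declare each pair *forced* with probability $\eta^2$. A forced pair is $00$. Any other pair is drawn from the residual distribution

$$\frac{P(yy'\mid\text{prefix},s)-\eta^2\mathbf 1\{yy'=00\}}{1-\eta^2}.$$

Let $E$ be the event that every selected cell contains a forced pair. It is independent of $s$, and $\Pr(E^c)\le me^{-\eta^2w}$.

Conditioned on $E$, the bits $s_j$ remain uniform, and the first forced pairs of the selected cells have independent truncated geometric locations. Given these bits and locations, earlier pairs in a selected cell follow the residual distribution. All other undetermined tokens follow $P$.

The student reproduces this conditional process. In step $j\le m$, it draws $s_j$ and the first forced pair of the selected cell. It reveals the pair's right position as a marker with token 0, leaving its left position as a hole. It then sweeps from left to right, skipping holes and sampling one token at a time from the distributions above.

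During the sweep, the markers are exactly the revealed positions with a masked left neighbor. The state therefore determines $s$, all the chosen locations, and the complete prefix, since every hole has value 0. The last $m$ steps fill the holes with 0.

Thus $p_T$ is the law of $X$ conditioned on $E$, and $\mathrm{TV}(p,p_T)\le\Pr(E^c)$. □
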